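# A short proof of exact penalization for the weak linear bilevel programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng, Wan, Sun and Zhang reduced the weak linear bilevel programming problem to a disjoint bilinear program with a penalty parameter. We give a short proof that this reduction is exact for all sufficiently large parameters, assuming that the follower's feasible sets are nonempty and uniformly bounded. The threshold is found by fixing at most one direction for each set of active constraints, a step that needs no multipliers, vertices, error bounds or continuity arguments. When the leader's feasible set is a nonempty polytope, we also recover the existence of solutions. An algorithm and two examples complete the paper.

**Keywords** Weak linear bilevel programming · Exact penalty · Feasible direction

**Mathematics Subject Classification** 90C05 · 90C26

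## 1 Introduction

The subject of this paper is the weak, or pessimistic, linear bilevel programming problem

$$\min_{x\in X}\ \sup_{y\in\Psi(x)}\ c_1^Tx+d_1^Ty, \tag{1}$$

in which $\Psi(x)$ denotes the solution set of the follower's problem

$$\min_{y}\ d_2^Ty\quad\text{s.t.}\quad Ax+By\le b,\quad y\ge0. \tag{2}$$

The data are $c_1\in R^n$, $d_1,d_2\in R^m$, $A\in R^{q\times n}$, $B\in R^{q\times m}$, $b\in R^q$ and a nonempty closed set $X\subset R^n$.

Aboussoror and Mansouri [1] treated problem (1) by an exact penalty method. Zheng, Wan, Sun and Zhang [10] proposed the variant studied here, which leads to a disjoint bilinear program. Their main theorem [10, Theorem 4] assumes (A1) and (A2) of Sect. 2. It states that, once the penalty parameter exceeds a finite threshold, every solution of the bilinear program gives a solution of (1). A recent reformulation without a penalty parameter is due to Stein and Zemkoho [8].

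The difficulty is to find one threshold for all $x\in X$. The proof in [10] uses a gap between optimal and nonoptimal vertices, followed by continuity and compactness. That gap need not be bounded away from zero (see Example 2). The shortest complete arguments known to us follow one of two routes.

* For fixed $x$, Mangasarian and Meyer [5] obtain a threshold from a multiplier of the linear program $\max\{d_1^Ty\mid y\in\Psi(x)\}$; see also [2]. To make it uniform, one takes the multiplier at a vertex of the dual polyhedron, which does not depend on $x$.
* Alternatively, one bounds the distance from a feasible $y$ to $\Psi(x)$ by a constant times the follower's optimality gap. This is a case of Hoffman's bound [4]. In bilevel programming it goes back to Ye and Zhu [9], with a corrected proof by Mehlitz, Minchenko and Zemkoho [6, Theorem 4.1 and Remark 4.3]. That proof dualizes a projection problem and bounds the dual vertices.

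Thus the uniform threshold is not new, and our contribution is its proof. Both routes need an auxiliary linear program, strong duality for it, and the vertex theory of its dual. We use none of these. We only observe that there are finitely many sets of active constraints, and that a short step in a feasible direction cannot improve a maximizer. Counting active sets is a classical device, and a finite family of improving directions serving all right-hand sides is the idea behind Graver's test sets [3]. Duality enters our proof once, as it does on the other routes, to interpret the dual variables of the bilinear program.

Section 2 sets up the penalty problem, and Sect. 3 proves existence and exactness. Section 4 contains the algorithm and the examples, and Sect. 5 concludes. No result of [10] is used in the proofs.

## 2 Penalty method

Let $Y(x)=\{y\in R^m\mid By\le b-Ax,\ y\ge0\}$. The hypotheses are those of [10].

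**Assumptions**

(A1) The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set $Z$.

(A2) $X$ is a polytope, that is, a bounded polyhedron.

We quote two textbook facts on linear programming [7, Chaps. 7 and 8].

(F1) If $\max\{p^Ty\mid By\le r,\ y\ge0\}$ has a solution, then so does $\min\{r^Tu\mid B^Tu\ge p,\ u\ge0\}$, and the optimal values agree.

(F2) The vertex set $V(P)$ of a polyhedron $P$ is finite. If $P$ contains no line and an affine function attains its minimum on $P$, then it does so at a vertex.

Under (A1), the sets $Y(x)$ and $\Psi(x)$ are nonempty and compact for $x\in X$. We may therefore put

$$\varphi(x)=\min_{y\in Y(x)}d_2^Ty,\qquad v(x)=\max_{y\in\Psi(x)}d_1^Ty,$$

and problem (1) becomes

$$\min_{x\in X}\ \left[c_1^Tx+v(x)\right]. \tag{3}$$

For $k>0$, the method of [10] replaces $v(x)$ by

$$v_k(x)=\max_{y\in Y(x)}\left[d_1^Ty-k\left(d_2^Ty-\varphi(x)\right)\right]. \tag{4}$$

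The maximizers in (4) are the solutions of the linear program

$$\max_{y\in Y(x)}\ (d_1-kd_2)^Ty, \tag{5}$$

whose dual is

$$\min_{u\in U_k}\ (b-Ax)^Tu,\qquad\text{where } U_k=\{u\ge0\mid B^Tu\ge d_1-kd_2\}. \tag{6}$$

With $S=\{(x,y)\mid x\in X,\ y\in Y(x)\}$, the penalty problem [10, problem (10)] is

$$\min_{(x,y)\in S,\ u\in U_k}\ F_k(x,y,u),\qquad F_k(x,y,u)=c_1^Tx+kd_2^Ty+(b-Ax)^Tu. \tag{7}$$

**Lemma 1** *Suppose that* (A1) *holds. For all $k>0$ and $x\in X$,*

$$\min_{y\in Y(x),\ u\in U_k}F_k(x,y,u)=c_1^Tx+v_k(x),$$

*and the minimum is attained.*

*Proof* For fixed $x$, the variables $y$ and $u$ separate. The term $kd_2^Ty$ has minimum $k\varphi(x)$. By (F1), the term $(b-Ax)^Tu$ attains a minimum equal to the optimal value of (5), which is $v_k(x)-k\varphi(x)$. Adding these to $c_1^Tx$ gives the formula. □

## 3 Main results

We begin with the solvability of the penalty problem, which covers Theorems 1 and 2 of [10].

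**Theorem 1** *Suppose that* (A1) *and* (A2) *hold. For every $k>0$, problem* (7) *has a solution in $V(S)\times V(U_k)$.*

*Proof* The set $S\subset X\times Z$ is a nonempty polytope, and $U_k$ lies in the nonnegative orthant. Take any feasible triple $(x,y,u)$. Since $F_k(\cdot,\cdot,u)$ is affine, (F2) lets us replace $(x,y)$ by a vertex of $S$ without increasing $F_k$. For the new $x$, problem (6) is solvable by (F1), so we can likewise replace $u$ by a vertex of $U_k$. Hence a best point of the finite set $V(S)\times V(U_k)$ solves (7). □

The next result is Theorem 3 of [10], in the uniform form that the main theorem requires. Its proof uses neither (F1) nor (F2).

**Theorem 2** *Suppose that* (A1) *holds. There is a number $k^*>0$, depending only on $B$, $d_1$ and $d_2$, such that for all $k>k^*$ and all $x\in X$, every solution of* (5) *belongs to $\Psi(x)$, and $v_k(x)=v(x)$.*

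*Proof* Write the constraints of (2), including $y\ge0$, as $g_i^Ty\le r_i(x)$ for $i=1,\dots,q+m$, with the rows of $B$ listed first. The vectors $g_i$ do not depend on $x$. For each $I\subseteq\{1,\dots,q+m\}$ such that the system

$$g_i^Th\le0\quad(i\in I),\qquad d_2^Th=-1 \tag{8}$$

is solvable, fix one solution $h_I$. There are finitely many of these, so we can choose $k^*>0$ with

$$k^*\ge-d_1^Th_I\quad\text{for every } h_I. \tag{9}$$

Let $k>k^*$ and $x\in X$. Let $y$ solve (5), and let $I$ be the set of constraints active at $y$. Suppose that $d_2^Tz<d_2^Ty$ for some $z\in Y(x)$. Then a positive multiple of $z-y$ solves (8), so $h_I$ is defined. The constraints outside $I$ are slack at $y$, hence $y+\varepsilon h_I\in Y(x)$ for small $\varepsilon>0$. But

$$(d_1-kd_2)^Th_I=d_1^Th_I+k>0,$$

which contradicts the optimality of $y$. Thus $y\in\Psi(x)$.

The maximum in (4) may therefore be taken over $\Psi(x)$. There the penalty term vanishes, so $v_k(x)=v(x)$. □

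We now obtain the main theorem of [10], together with its converse.

**Theorem 3** *Suppose that* (A1) *holds, and let $k>k^*$, with $k^*$ as in Theorem* 2. *A point $\bar x$ solves problem* (3) *if and only if $(\bar x,\bar y,\bar u)$ solves problem* (7) *for some $\bar y$ and $\bar u$. If* (A2) *also holds, then both problems have solutions.*

*Proof* By Lemma 1 and Theorem 2,

$$\min_{y\in Y(x),\ u\in U_k}F_k(x,y,u)=c_1^Tx+v(x)\qquad\text{for every }x\in X,$$

with the minimum attained. Minimizing the left side over $x\in X$ is problem (7), and minimizing the right side is problem (3). This proves the equivalence. The last assertion follows from Theorem 1. □

## 4 The algorithm and examples

Under (A1) and (A2), Theorems 1–3 justify the following procedure, in which the bilinear program is solved only once.

**Algorithm 1**

Step 0. Find $k^*$ as in (8) and (9), and take $k>k^*$.

Step 1. Compute a global solution $(\bar x,\bar y,\bar u)$ of (7). Then $\bar x$ solves (1).

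Step 2. Solve (5) at $x=\bar x$. Any solution $y^*$ lies in $\Psi(\bar x)$ and satisfies $d_1^Ty^*=v(\bar x)$, so it is a worst response for the leader.

*Remark 1* Step 0 involves up to $2^{q+m}$ systems. If $B$ and $d_2$ are integral, a standard determinant estimate avoids this enumeration. Let $\Delta\ge1$ bound the absolute values of all minors of $B$. It then also bounds the minors of the matrix with rows $g_i^T$.

If (8) is solvable, a minimal face of its solution set has the form $\{h\mid g_i^Th=0\ (i\in J),\ d_2^Th=-1\}$, with $J\subseteq I$ and linearly independent equations [7, Chap. 8]. By Cramer's rule, each nonzero coordinate of a basic solution is, up to sign, one of those minors (or $1$) divided by a nonzero integer. So we can take $\|h_I\|_\infty\le\Delta$, and any $k>\Delta\|d_1\|_1$ may be used.

*Example 1* We revisit Example 1 of [10], where $c_1=(-8,-10)^T$, $d_1=(-2,1)^T$, $d_2=(-1,-1)^T$ and

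$$X=\{x\ge0\mid x_1+x_2\le10\},\qquad Y(x)=\{y\ge0\mid y_1+y_2\le20+x_1-x_2\}.$$

System (8) is unsolvable when $1\in I$. Otherwise $h_I=(0,1)^T$ solves it, with $-d_1^Th_I=-1$. Hence every $k>0$ is exact.

Here $U_k=[k+1,\infty)$, and minimizing $F_k$ over $y$ and $u$ leaves $20-7x_1-11x_2$. The algorithm returns $\bar x=(0,10)^T$ and $y^*=(0,10)^T$ with value $-90$, in agreement with [10].

*Example 2* Let $n=m=q=1$, $X=[0,1]$, $Y(x)=[0,x]$, $c_1=-1$, $d_1=3$ and $d_2=1$. Then $\Psi(x)=\{0\}$ and $\varphi(x)=v(x)=0$, so $x=1$ is the only solution of (1). The only possible solution of (8) is $h=-1$, and we may take $k^*=3$. No smaller threshold works in Theorem 2, since

$$v_k(x)=\max\{3-k,0\}\,x.$$

This example also shows two problems in [10]. First, the proof of Theorem 3 there divides by the maximum of $\varphi(x)-d_2^Ty$ over all $x\in X$ and all nonoptimal vertices $y$ of $Y(x)$. Here those values are $-x$ for $0<x\le1$. Their supremum is zero and is not attained.

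Second, the algorithm of [10] stops as soon as $d_2^T\bar y=d_2^Ty^*$. For $k=1$ we have $c_1x+v_1(x)=x$, so (7) gives $\bar x=0$ and $\bar y=y^*=0$. The test is passed although $\bar x$ is not optimal. For this reason Algorithm 1 chooses $k>k^*$ at the outset.

## 5 Conclusion

Under (A1), the exactness of the penalty method of [10] follows from a feasible-direction argument and one application of linear programming duality. Assumption (A2) is needed only for the existence of solutions. The argument relies on $B$, $d_1$ and $d_2$ being independent of $x$, because the directions and the threshold are chosen before the leader's decision is known.
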